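\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Large and moderate deviations for functionals of vector random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate one-sided tail probabilities of integrals of an arbitrary bounded
function of a vector Gaussian random field, at all polynomial scales between the
standard deviation and the volume of the window. The components are independent,
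and their spectral densities behave like possibly different powers at the origin.
Up to logarithmic factors, the quantiles are given by a finite-dimensional
optimisation problem. In the far tail the lower bound requires that the mean of
the shifted integrand has no tied maxima. Under this condition the tail exponent
is piecewise linear. For deviations of the order of the volume, given exact
spectral asymptotics, we find sharp constants and a hierarchy of speeds. The
results determine both tails of the Wick polynomial limit laws, up to logarithmic
factors in the exponent. They also show that a tail of the Fisher--Snedecor
sojourn measure can be governed by a component that is absent from its limit law.
\end{abstract}

\section{Introduction}

Volumes of excursion sets are standard statistics for spatial data. The fields
involved, such as the $\chi^2$, Student and Fisher--Snedecor fields of brain
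imaging, are functions of several Gaussian fields (see Worsley 1994; Adler and
Taylor 2007). The centred volume is then an integral functional
\[
K_r=\int_{\Delta(r)}\bigl(G(\eta(x))-\E G(\eta(x))\bigr)\,dx
\]
of a vector field $\eta=(\eta_1,\dots,\eta_m)$ over a window of size $r$. To assess
the significance of an observed value $u$ one needs $\PP(K_r>u)$, often for $u$
much larger than the standard deviation.

The weak limits of $K_r$ are well understood. Short-range dependence gives the
central limit theorem of Breuer and Major (1983). Long-range dependence gives the
non-central limit theorems of Taqqu (1975, 1979) and Dobrushin and Major (1979).
Vector versions are due to Arcones (1994), Leonenko and Olenko (2014) and Major
(2019). Olenko and Omari (2018, 2020) allowed the components to have different
memory exponents $\alpha_j$. They showed that only the leading Hermite terms in the
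dominant components survive in the limit, and proposed using this to simplify
models. It is natural to ask how far into the tails this reduction is valid, and
what replaces it afterwards.

The published results on deviations that we know of cover separate parts of this
question. Donsker and Varadhan (1985) treated deviations of volume order under
short-range dependence. Bolthausen and Deuschel (1993) found a slower speed,
governed by capacity, for the lattice free field. Schulte and Th\"ale (2016)
obtained moderate deviations for asymptotically normal multiple integrals. For a
Gaussian polynomial $X$, Lata{\l}a (2006) and Adamczak and Wolff (2015) gave
matching upper and lower estimates of $\PP(|X-\E X|>u)$. These concern the heavier
of the two tails. The classical large deviation theorem for Wiener chaos (see
Ledoux 1996) also gives no order for a tail that cannot be reached by shifting the
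field. Quadratic functionals can be diagonalised (see Albin 1998; Veillette and
Taqqu 2013). Upper bounds for the light tail of a coercive Wick polynomial go back
to Nelson (1966). For logarithmically correlated vector fields, integrability
without coercivity was studied by Nagoji (2023).

The main result of this paper is one formula for all bounded $G$, all dimensions $d$
and all exponents $\alpha_j\in(0,d]$. The components are independent, with
spectral densities of order $\|\lambda\|^{\alpha_j-d}$ at the origin
(Assumption~\ref{A1}). Let $g(y)=\E G(\eta(0)+y)$ and $w(v)=\sum_j\alpha_jv_j$.
We show that, up to logarithmic factors, the level exceeded by $K_r$ with
probability $e^{-N}$ is
\[
\sup\ \rho^d\Bigl(g(y)-g(0)+t^{d/2}+\sum_{0<w(v)<d}|\partial^vg(y)|\,t^{w(v)/2}\Bigr),
\]
where the supremum is over $\rho\le r$, $y_j^2\rho^{\alpha_j}\le N$ and
$(t\rho)^d\le N$. For $N>r^{\min\alpha_j/2}$ the lower bound requires that $g$ has
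no tied maxima in the sense of Assumption~\ref{A2}.

The formula describes a way to produce the deviation. One selects a region of size
$\rho$, shifts the field by $y$ on it, and biases the $(t\rho)^d$ oscillations of
wavelength $1/t$ that the region contains. For vector fields the shift and the bias
together can achieve far more than either does alone. This gives new tail exponents
for non-central limit laws, such as $d/(d+\max(\alpha_1,\alpha_2))$ for the lower
tail of $\int{:}X_1^2X_2^2{:}$. The formula also shows that dominant components
describe an initial range of deviations, but in general not the rest.

The upper bound is proved by distributing the entropy of the tail event over scales
and points. Accounting for entropy scale by scale is in the spirit of Barashkov and
Gubinelli (2020), and separating the points resembles the Migdal--Kadanoff
approximation of statistical physics. The terms with $t=0$ correspond to the
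mean-field approximation in nonlinear large deviations (see Chatterjee and Dembo
2016). The lower bound uses a non-Gaussian change of measure and o-minimal geometry.

Section~\ref{s2} contains notation and quoted results. Section~\ref{s3} gives the
assumptions and five lemmas. The main theorems are proved in Section~\ref{s4}.
Section~\ref{s5} applies them to limit laws and to Fisher--Snedecor fields.
Section~\ref{s6} lists what remains open.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for Lebesgue measure and for the length of a multi-index,
$\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for $L^p$ norms. The set
$\Delta\subset\R^d$ is bounded and convex, with the origin in its interior, and
$\Delta(r)=r\Delta$, $r\ge2$. Positive constants $c,C$ may change from line to line.
They may depend on $G$, $\Delta$ and the law of $\eta$, but not on $r$ or $N$.

Throughout, $G:\R^m\to\R$ is bounded, Borel and not almost everywhere constant. Let
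$\xi$ be standard normal in $\R^m$, and let $e_v(z)=\prod_jH_{v_j}(z_j)$ be the
products of Hermite polynomials. The function $g(y)=\E G(y+\xi)$ is entire and
\[
\partial^vg(y)=\E\bigl[G(y+\xi)e_v(\xi)\bigr].
\]
So every derivative of $g$ is bounded on $\R^m$, and $C_v=\partial^vg(0)$ are the
Hermite coefficients of $G$. Given $\alpha_1,\dots,\alpha_m\in(0,d]$, put
\[
\alpha_0=\min_j\alpha_j,\qquad w(v)=\sum_j\alpha_jv_j,\qquad
\omega=\min\{w(v):v\ne0,\ C_v\ne0\}.
\]
The case $\omega<d$ is that of long-range dependent functionals. In this case we
call $\sum_{w(v)=\omega}C_vy^v/v!$ the leading polynomial of $G$. We study the
quantiles
\[
q_r(N)=\inf\{u:\PP(K_r>u)\le e^{-N}\}.
\]
Lower tails are obtained by replacing $G$ with $-G$.

\begin{definition}
For $y\in\R^m$ and $t\ge0$ let
\[
s(y,t)=t^{d/2}+\sum_{0<w(v)<d}|\partial^vg(y)|\,t^{w(v)/2},\qquad
\psi(y,t)=g(y)-g(0)+s(y,t).
\]
A triple $(y,t,\rho)$ is admissible if $0<\rho\le r$, $(t\rho)^d\le N$ and
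$y_j^2\rho^{\alpha_j}\le N$ for all $j$. The supremum of $\rho^d\psi(y,t)$ over
admissible triples is denoted by $\Psi_r(N)$.
\end{definition}

If a probability measure $\tilde\nu$ has relative entropy $H$ with respect to $\nu$,
then
\begin{equation}\label{ent}
\Bigl|\int F\,d\tilde\nu-\int F\,d\nu\Bigr|^2\le2H\int F^2\,d(\tilde\nu+\nu),
\qquad \tilde\nu(B)\le H+2\nu(B).
\end{equation}
The first inequality follows from Cauchy--Schwarz and
$\int(\sqrt{d\tilde\nu}-\sqrt{d\nu})^2\le H$. The second follows from the
variational inequality $\int F\,d\tilde\nu\le H+\log\int e^F d\nu$.

The next result extends a decoupling inequality of Klein et al.\ (1982).

\begin{theorem}[Chen et al.\ 2015]\label{cdp}
Let $\xi_1,\dots,\xi_n$ be centred jointly Gaussian vectors whose joint covariance
matrix is at most $p$ times its block diagonal part. Then
$\E\prod_iF_i(\xi_i)\le\prod_i\|F_i(\xi_i)\|_p$ for all measurable $F_i\ge0$.
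\end{theorem}

We use two consequences. First, for any other law of $(\xi_1,\dots,\xi_n)$, the sum
of the relative entropies of the marginals is at most $p$ times the joint relative
entropy. To see this, take $F_i^p$ to be the marginal densities and use the
variational inequality (see Carlen and Cordero-Erausquin 2009). Second,
$\mathbf{Var}\sum_i\phi_i(\xi_i)\le p\sum_i\mathbf{Var}\,\phi_i(\xi_i)$ for bounded
$\phi_i$. For this take $F_i=e^{\varepsilon\phi_i}$ and let $\varepsilon\to0$.

The word \emph{definable} refers to the real field with restricted analytic
functions and all real powers. This structure is o-minimal and polynomially bounded
(Miller 1994). The function $\psi$ is definable when $y$ is restricted to a bounded
box. We use the monotonicity, curve selection and triviality theorems (see van den
Dries 1998) and the following facts.
\begin{itemize}
\item[(O1)] A positive definable function of $r$ is asymptotic to $cr^\sigma$ as
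$r\to\infty$, for some $c>0$ and $\sigma\in\R$ (Miller 1994).
\item[(O2)] Given $p$ and a definable family of subsets of $[0,1]^m$, each member is
the union of the images of a bounded number of maps $(0,1)^l\to\R^m$, $l\le m$,
with uniformly bounded $C^p$ norms (the Yomdin--Gromov theorem, in the form of Pila
and Wilkie 2006).
\item[(O3)] For a definable $S\subset(0,\infty)^n$, the limits of
$\varepsilon_i\log z_i$, with $z_i\in S$, $\varepsilon_i\downarrow0$ and the
logarithm taken coordinatewise, form a finite union of polyhedral cones
(Alessandrini 2013).
\end{itemize}

\section{Assumptions and auxiliary results}\label{s3}

\begin{assumption}\label{A1}
The components $\eta_1,\dots,\eta_m$ are independent measurable homogeneous Gaussian
fields on $\R^d$ with mean zero and unit variance. They have spectral densities
$f_j$ such that, for some $\alpha_j\in(0,d]$ and $\epsilon>0$,
\[
c\|\lambda\|^{\alpha_j-d}\le f_j(\lambda)\le C\|\lambda\|^{\alpha_j-d}\quad(\|\lambda\|\le1),
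\qquad f_j(\lambda)\le C\|\lambda\|^{-d-\epsilon}\quad(\|\lambda\|>1).
\]
\end{assumption}

This assumption is in force from now on. It holds for the Cauchy covariances
$(1+\|x\|^2)^{-\alpha_j/2}$, $\alpha_j<d$. The value $\alpha_j=d$ corresponds to a
short-range dependent component. Isotropy is not needed.

For $\alpha\ge0$ let $E(\alpha)=\{y\in\R^m:y_j=0\text{ whenever }\alpha_j>\alpha\}$.
These spaces increase from $\{0\}$ to $\R^m$. Let $E^*$ be the largest of them on
which $g\le g(0)$.

\begin{assumption}\label{A2}
For every $\delta>0$, $\ \sup\{g(y):y\in E^*,\ \|y\|\ge\delta\}<g(0)$.
\end{assumption}

This only excludes an exact tie, at a finite point or at infinity, with the maximum
at the origin. It is void if $E^*=\{0\}$.

We split the spectral representation of $\eta$ into independent parts. Let $\zeta_0$
carry the frequencies $\|\lambda\|>1/2$, and let $\zeta_k$, $k\ge1$, carry
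$2^{-k-1}<\|\lambda\|\le2^{-k}$. Put $Z_k=\sum_{i\ge k}\zeta_i$,
$\F_k=\sigma(\zeta_i:i\ge k)$ and
\[
g_k(y)=\E G\bigl(y+\eta(0)-Z_k(0)\bigr),\qquad
D_k(x)=g_k(Z_k(x))-g_{k+1}(Z_{k+1}(x)).
\]
Then $g_0=G$, $Z_0=\eta$ and $\E(D_k(x)\mid\F_{k+1})=0$. We also write
\[
|z|_k=\max_j2^{k\alpha_j/2}|z_j|,\qquad M=\lceil d/\alpha_0\rceil.
\]
The variables $|\zeta_k(x)|_k$ and $|Z_k(x)|_k$ have Gaussian tails, uniformly in $k$.

\begin{lemma}\label{taylor}
For $k\ge1$ and $y,z\in\R^m$,
\[
|g_k(y+z)-g(y)|+s(y+z,2^{-k})\le C(1+|z|_k)^M\,s(y,2^{-k}).
\]
\end{lemma}

\begin{proof}
Let $g(y;V)$ be the mean of $G$ under the normal law with mean $y$ and independent
coordinates of variances $1-V_j$. For $0\le V_j\le1-c$ all its derivatives are
bounded, and $\partial_{V_j}g=-\frac12\partial_{y_j}^2g$. We have $g_k=g(\cdot\,;V)$
with $V_j=\mathbf{Var}Z_{k,j}(0)\le\min(1-c,C2^{-k\alpha_j})$. Since
$M\alpha_0\ge d$, Taylor's formula in $(z,V)$ gives
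\begin{equation}\label{tay}
g_k(y+z)=\sum_{|a|+|u|<M}\frac{z^a(-V/2)^u}{a!\,u!}\,\partial^{a+2u}g(y)
+O\bigl((1+|z|_k)^M2^{-kd/2}\bigr).
\end{equation}
A term with $a+2u=v\ne0$ is at most $C(1+|z|_k)^M|\partial^vg(y)|2^{-kw(v)/2}$ in
absolute value. If $w(v)\ge d$, it can be absorbed into the remainder. This bounds
the first summand in the lemma. For the second, expand each $\partial^vg(y+z)$ in
$z$ in the same way.
\end{proof}

\begin{lemma}\label{entropy}
{\rm(i)} Let $\PP(A)\ge e^{-N}$ and $\tP=\PP(\cdot\mid A)$. Let $\mathcal H_k(x)$ be
the relative entropy of the $\tP$-conditional law of $\zeta_k(x)$ given $\F_{k+1}$
with respect to its $\PP$-law. Then, for $k\ge0$,
\begin{equation}\label{budget}
\int_{\Delta(r)}\tE\mathcal H_k(x)\,dx\le CN2^{kd},\qquad
\tE\int_{\Delta(r)}D_k(x)\,dx\le C2^{kd/2}\sqrt{Nr^d}.
\end{equation}
{\rm(ii)} If $\omega<d$, then $\|K_r-\E(K_r\mid\F_k)\|_2^2\le Cr^d2^{k(d-\omega)}$
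and $\|K_r\|_2\le Cr^{d-\omega/2}$.
\end{lemma}

\begin{proof}
For $k\ge1$ the spectrum of $\zeta_k$ lies in $2^{-k}[-\pi,\pi]^d$, and its spectral
densities are at most $C2^{k(d-\alpha_j)}$. By Parseval's identity,
\[
\mathbf{Var}\sum_{n\in\mathbb Z^d}a_n\zeta_{k,j}(x+2^kn)\le C2^{-k\alpha_j}\sum_na_n^2
\le C\,\mathbf{Var}\,\zeta_{k,j}(0)\sum_na_n^2.
\]
The same holds for $k=0$, because the periodisation of
$f_j\one_{\|\lambda\|>1/2}$ is bounded. Hence Theorem~\ref{cdp} applies to the values
of $\zeta_k$ on $(x+2^k\mathbb Z^d)\cap\Delta(r)$, with $p$ independent of $k$, $x$
and $r$.

The entropy of $\tP$ relative to $\PP$ is at most $N$, and $\zeta_k$ is
$\PP$-independent of $\F_{k+1}$. By the chain rule, the mean conditional entropy of
these values given $\F_{k+1}$ is at most $N$. So the sum of $\tE\mathcal H_k$ over
the lattice points is at most $pN$. We choose the conditional laws jointly
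measurable and integrate over $x\in[0,2^k)^d$. This gives the first bound
in~\eqref{budget}. The second follows from~\eqref{ent} and Cauchy--Schwarz, as $D_k$
is bounded and conditionally centred.

The variance form of Theorem~\ref{cdp}, applied conditionally on $\F_{i+1}$ and
averaged over the lattices, gives
\[
\Bigl\|\int_{\Delta(r)}D_i\,dx\Bigr\|_2^2\le C2^{id}r^d\,\E D_i(0)^2\le Cr^d2^{i(d-\omega)}.
\]
Here we used Lemma~\ref{taylor} with $y=0$, and $s(0,t)\le Ct^{\omega/2}$ for $t\le1$.
Summing over $i<k$ proves the first claim of (ii). Lemma~\ref{taylor} also gives
$\|\E(K_r\mid\F_k)\|_2\le Cr^d2^{-k\omega/2}$. Taking $2^k\asymp r$ proves the second.
\end{proof}

If all monomials of a polynomial $P$ have the same weight $w(v)$, put
\begin{equation}\label{psiP}
\Psi_P(N)=\sup_{z_1^2,\dots,z_m^2\le N}
\Bigl(P(z)+\sum_{v\ne0}|\partial^vP(z)|\,N^{w(v)/(2d)}\Bigr).
\end{equation}

\begin{lemma}\label{props}
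Let $1\le N\le r^d$ and $\kappa\ge1$.
\begin{itemize}
\item[\rm(i)] $\sqrt{Nr^d}\le\Psi_r(N)\le Cr^d$, and
$\Psi_r(1)\asymp r^{d-\min(\omega,d)/2}$.
\item[\rm(ii)] $\Psi_r(\kappa N)\le\kappa^{d/\alpha_0}\Psi_r(N)$, and
$\Psi_{\kappa r}(\kappa^dN)\ge\kappa^d\Psi_r(N)$.
\item[\rm(iii)] If $\omega<d$ and $P$ is the leading polynomial, then
$\Psi_r(N)=r^{d-\omega/2}\bigl(\Psi_P(N)+O(N^Cr^{-c})\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
The triple $(0,N^{1/d}/r,r)$ gives the lower bounds in (i). Admissible triples satisfy
\begin{equation}\label{crude}
\psi(y,t)\le C(1+t^{d/2}),\qquad \rho^dt^{d/2}\le\sqrt{N\rho^d},
\end{equation}
so $\Psi_r(N)\le Cr^d$. For (ii), replace $\rho$ by $\kappa^{-1/\alpha_0}\rho$ and by
$\kappa\rho$, respectively.

By~\eqref{crude}, triples with $\rho<1$ contribute at most $C\sqrt N$. For $\rho\ge1$
write $y_j=\rho^{-\alpha_j/2}z_j$. As $\psi$ increases in $t$, we may take
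$t=N^{1/d}/\rho$. Expand $g$ and its derivatives at zero to order $M$. If $\omega<d$,
then $\psi(y,t)$ equals $\rho^{-\omega/2}$ times the bracket in~\eqref{psiP}, plus
$O(N^C\rho^{-\omega'/2})$ for some $\omega'\in(\omega,d]$. If $\omega\ge d$, then
$\psi(y,t)=O(N^C\rho^{-d/2})$. This proves (iii) and the rest of (i).
\end{proof}

For $h(x)=\int e^{i\langle\lambda,x\rangle}\hat h(\lambda)\,d\lambda$ with values in
$\R^m$, the Cameron--Martin norm of $\eta$ is given by
$\|h\|_\eta^2=\sum_j\|h_j\|_{\eta_j}^2$, where
$\|h_j\|_{\eta_j}^2=\int|\hat h_j|^2/f_j$. Compactly supported functions need not have
finite norm, so we smooth them. Fix a smooth even function supported in the unit
ball and equal to $1$ near zero. Let $u^\flat$ be obtained by multiplying $\hat u$ by
it. For every $\ell>0$ and integer $p\ge1$,
\begin{equation}\label{flat}
\|u^\flat\|_{\eta_j}^2\le C\ell^{\alpha_j-d}\max_{|a|\le d}\ell^{2|a|}\|\partial^au\|_2^2,
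\qquad \|u^\flat-u\|_1\le C_p\max_{|a|=p}\|\partial^au\|_1.
\end{equation}
The first bound follows from
$\|\lambda\|^{d-\alpha_j}\le\ell^{\alpha_j-d}(1+\|\ell\lambda\|^{2d})$. The second
holds because all moments of positive order of the smoothing kernel vanish.

The next lemma changes the law of $\eta$ so as to extract one chosen derivative of
$g$, with a favourable sign.

\begin{lemma}\label{tilt}
Fix $v\ne0$ and an integer $p\ge1$. Let a measurable $h:\R^d\to\R^m$ be equal to $y$
on $n$ non-overlapping cubes of side $\ell\ge1$ in $\Delta(r)$, and let
$\varepsilon\in[0,1]$. One can realise $\eta$ together with a random variable $L\ge0$
such that $\E L=1$, $\E L^4\le e^{11\varepsilon^2n}$, the functions
$z\mapsto\E[LG(\eta(x)+z)]$ are $C$-Lipschitz, and
\[
\int_{\Delta(r)}\Bigl(\E\bigl[LG(\eta(x)+h(x))\bigr]-g(h(x))\Bigr)dx\ge
\varepsilon n\ell^d\bigl(c\,|\partial^vg(y)|\,\ell^{-w(v)/2}-C\ell^{-p}\bigr).
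\]
The constants may depend on $v$ and $p$.
\end{lemma}

\begin{proof}
Rescale a fixed smooth non-negative bump to obtain $\phi_Q$, supported inside each
cube $Q$. Put $u_{Q,j}=c_0\ell^{-\alpha_j/2}\phi_Q$. By~\eqref{flat}, if $c_0$ is
small, then $\|\sum_Qa_Qu_{Q,j}^\flat\|_{\eta_j}^2\le\frac12\sum_Qa_Q^2$. By duality,
the covariance of $\eta_j$ dominates $2\sum_Qu_{Q,j}^\flat(x)u_{Q,j}^\flat(x')$ as a
positive definite kernel. Thus we can write
\[
\eta_j=\sum_Q\xi_{Q,j}\,u_{Q,j}^\flat+\eta_j^\perp,
\]
where the $\xi_Q$ are independent standard normal vectors, and $\eta^\perp$ is an
independent Gaussian field with independent components of variance at least $1/2$.
Averaging over $\eta^\perp(x)$ turns $G$ into a $C$-Lipschitz function.

Take $M'>|v|$ with $M'\alpha_0\ge2p$. The $e_a$ are linearly independent on the unit
ball. So there are $c_1>0$ and a function $b$, with $|b|\le1$, such that
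$\E[b(\xi)e_a(\xi)]=c_1\one_{a=v}$ for $|a|<M'$. In particular $\E b(\xi)=0$. Let
$\iota$ be the sign of $\partial^vg(y)$ and set
\[
L=\prod_Q\bigl(1+\iota\varepsilon b(\xi_Q)\bigr).
\]
The moment bounds and the Lipschitz property are immediate.

Fix $x$ and insert the factors of $L$ one at a time, starting with the cube $Q$ that
contains $x$, if there is one. By Mehler's formula this first factor changes the
expectation by
\[
\iota\varepsilon\sum_a\frac{\partial^ag(y)}{a!}\,u_Q^\flat(x)^a\,\E[b(\xi)e_a(\xi)]
=\varepsilon\Bigl(\frac{c_1}{v!}|\partial^vg(y)|\,u_Q^\flat(x)^v+O(\ell^{-p})\Bigr).
\]
The terms with $|a|\ge M'$ were bounded by Cauchy--Schwarz and Parseval's identity,
using $|u_{Q,j}^\flat|\le\min(1,C\ell^{-\alpha_0/2})$. Since $\E b(\xi)=0$, the factor
of a cube $Q'$ not containing $x$ changes the expectation by at most
$C\varepsilon\|u_{Q'}^\flat(x)\|=C\varepsilon\|u_{Q'}^\flat(x)-u_{Q'}(x)\|$. Now
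integrate in $x$, and use $\|u_Q^\flat-u_Q\|_1\le C\ell^{d-p}$ and
$\int u_Q^v\,dx=c\,\ell^{d-w(v)/2}$.
\end{proof}

A shift that equals $y$ on a part of the window has to return to zero elsewhere. The
following lemma controls the loss on the way.

\begin{lemma}\label{path}
There is $\delta>0$ with the following property. If $\|y\|<\delta$, $0\le t<\delta$
and $\psi(y,t)\ge0$, then there is a $C^d$ path $\gamma:[0,1]\to\R^m$ from $0$ to $y$
such that $\psi(\gamma(u),t)\ge0$ and $|\gamma_j^{(i)}(u)|\le C|y_j|$ for all $u$,
all $j$ and $0\le i\le d$.
\end{lemma}

\begin{proof}
For $\|y\|\le1$ and $t\le1$ with $\psi(y,t)\ge0$, the compact sets
\[
S(y,t)=\{z\in[0,1]^m:\psi((z_1y_1,\dots,z_my_m),t)\ge0\}
\]
form a definable family. Each contains $0$ and $(1,\dots,1)$. By the triviality
theorem, the set $B$ of pairs $(y,t)$ for which these points lie in different
connected components is definable. It does not contain $(0,0)$.

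Suppose that $B$ accumulates at $(0,0)$. By curve selection and monotonicity, there
is a continuous curve $(y(u),t(u))$, $0\le u\le1$, that starts at $(0,0)$, lies in
$B$ for $u>0$, and has monotone coordinates. Then
$\psi(y(u),t(1))\ge\psi(y(u),t(u))\ge0$. Put $z_j(u)=y_j(u)/y_j(1)$, or $z_j(u)=u$ if
$y_j(1)=0$. This path joins the two points in $S(y(1),t(1))$, a contradiction. So $B$
misses a neighbourhood of $(0,0)$.

Apply (O2) with $p=d+1$. The maps extend as $C^d$ maps to the closed cubes, and their
images are then compact connected subsets of $S(y,t)$. Two points of one component are
therefore joined by a chain of boundedly many such images. In each of them follow the
image of a segment, with a time change that is constant near the ends. Concatenate
these paths and multiply the $j$th coordinate by $y_j$.
\end{proof}

\section{Main results}\label{s4}

\begin{theorem}\label{main}
Let Assumption~\ref{A1} hold, and let $G$ be bounded and not almost everywhere
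constant. There are constants $c,C,N_0$ such that the following holds. If $\omega<d$,
let $N_0\le N\le r^d$ and $\Lambda=\log N$. If $\omega\ge d$, let
$N_0\log r\le N\le r^d$ and $\Lambda=\log r$. Then
\[
q_r(N)\le C\Lambda^C\,\Psi_r(N).
\]
If, in addition, Assumption~\ref{A2} holds or $N\le r^{\alpha_0/2}$, then
\[
q_r(N)\ge c\,\Psi_r(N).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $u<q_r(N)$ and $\tP=\PP(\cdot\mid K_r>u)$. The conditioning event has probability
at least $e^{-N}$, and $u\le\tE K_r$. So it suffices to bound $\tE K_r$. We use that
\begin{equation}\label{subg}
\tE|X|^p\le C_pN^{p/2}\quad\text{if}\quad \PP(|X|>z)\le Ce^{-cz^2}\ \text{for all }z>0.
\end{equation}
All integrals below are over $x\in\Delta(r)$, and the argument $x$ is omitted.

Choose $k_1\ge1$ with $rN^{-1/d}<2^{k_1}\le2rN^{-1/d}$. If $\omega\ge d$, let
$k_0=1$. If $\omega<d$, put $A=1+(M+1)/(d-\omega)$ and let $k_0$ be the largest
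$k\ge1$ with $2^k\le rN^{-A}$, or $k_0=1$ if there is none. In both cases
$0\le k_1-k_0\le C\Lambda$ and $r2^{-k_0}\le e^{C\Lambda}$. We have
\[
K_r=\sum_{k<k_0}\int D_k+\int\bigl(g_{k_0}(Z_{k_0})-g(0)\bigr).
\]

\emph{Step 1: fine scales.} By~\eqref{budget}, $\tE\int D_0\le C\sqrt{Nr^d}$. Terms
with $1\le k<k_0$ occur only if $\omega<d$. Apply~\eqref{ent} to $D_k$, conditionally
on $\F_{k+1}$. By Lemma~\ref{taylor} with $y=0$ and by~\eqref{subg}, the two second
moments in~\eqref{ent} have $\tP$-mean at most $CN^M2^{-k\omega}$. Hence
\[
\sum_{1\le k<k_0}\tE\int D_k\le C\sum_{1\le k<k_0}(N2^{kd})^{1/2}(r^dN^M2^{-k\omega})^{1/2}
\le Cr^{d-\omega/2}.
\]
By Lemma~\ref{props}(i), the scales $k<k_0$ contribute at most $C\Psi_r(N)$.

\emph{Step 2: the finest atypical scale.} Put $p_j=2d/\alpha_j$. Take
$b=C\sqrt\Lambda\ge1$ so large that, for $k\ge k_0$ and all $j$,
\begin{equation}\label{thr}
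\PP(|\zeta_k|_k>b)+\E(|Z_k|_k-b)_+^{p_j}\le(2^k/r)^d.
\end{equation}
At each point, let $\tau$ be the smallest $k\in[k_0,k_1)$ with $|\zeta_k|_k>b$, and
let $\tau=k_1$ if there is none. Put $Y=Z_\tau$. Then
\[
g_{k_0}(Z_{k_0})=g_\tau(Y)+\sum_{k_0\le k<k_1}D_k\one_{\tau>k}.
\]
By~\eqref{ent}, \eqref{budget} and~\eqref{thr},
$\int\tP(|\zeta_i|_i>b)\le CN2^{id}$ for $i\ge k_0$. Therefore
\begin{equation}\label{vol}
\int\tP(\tau\le k)\le CN2^{kd},\qquad k_0\le k\le k_1.
\end{equation}
For $k=k_1$ this holds because $r^d\le N2^{k_1d}$.

Fix $k\in[k_0,k_1)$. The event $\{\tau>k\}$ depends on finer scales, so we introduce
the $\F_{k+1}$-measurable variables
\[
\pi=\tP(\tau>k\mid\F_{k+1}),\qquad R=s(Z_{k+1},2^{-k}),\qquad
X=\sqrt{\mathcal H_k}+(2^k/r)^{d/2}+1-\pi.
\]
By Lemma~\ref{taylor}, $|D_k|\le C(1+|\zeta_k|_k)^MR$. So
$D'=D_k\one_{|\zeta_k|_k\le b}$ satisfies $|D'|\le Cb^MR$. Since $D_k$ is
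conditionally centred, Cauchy--Schwarz gives
$|\E(D'\mid\F_{k+1})|\le CR(2^k/r)^{d/2}$. Now
$D_k\one_{\tau>k}=D'\one_{\tau>k}=D'-D'\one_{\tau\le k}$. Estimating the second
expression directly, and the third by~\eqref{ent}, we obtain
\[
\tE(D_k\one_{\tau>k}\mid\F_{k+1})\le Cb^MR\min(\pi,X)\le Cb^MR\,\pi\varepsilon_k,
\qquad\varepsilon_k:=\min(1,X).
\]
The last step is clear if $\pi\ge1/2$, and otherwise $\varepsilon_k\ge1/2$. Thus
\[
\tE(D_k\one_{\tau>k})\le Cb^M\,\tE(R\,\varepsilon_k\one_{\tau>k}).
\]
On $\{\tau>k\}$ we have $|Z_{k+1}-Y|_k\le\sum_{k<i<\tau}|\zeta_i|_k\le Cb$. By
Lemma~\ref{taylor}, $R\le Cb^Ms(Y,2^{-k})$ on this event. The same lemma gives
$g_\tau(Y)\le g(Y)+Cs(Y,2^{-\tau})$. Set
$\delta_k=\varepsilon_k\one_{\tau>k}+\one_{\tau=k}\in[0,1]$, with
$\delta_{k_1}=\one_{\tau=k_1}$. We have shown that
\begin{equation}\label{point}
\tE g_{k_0}(Z_{k_0})\le\tE\Bigl[g(Y)+Cb^{2M}\sum_{k=k_0}^{k_1}\delta_k\,s(Y,2^{-k})\Bigr].
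\end{equation}
Moreover, $\int\tE\delta_k^2\le CN2^{kd}$ by~\eqref{budget} and~\eqref{vol}.

All powers of $t$ in $s(y,t)$ lie in $[\alpha_0/2,d/2]$. Hence
$\delta s(y,t)\le s(y,\delta^{2/d}t)$ for $\delta\le1$, and
$\kappa s(y,t)\le s(y,\kappa^{2/\alpha_0}t)$ for $\kappa\ge1$. Put
$T=C\Lambda^C\max_k\delta_k^{2/d}2^{-k}$ with $C$ large. Then~\eqref{point} gives
\begin{equation}\label{T}
\tE g_{k_0}(Z_{k_0})-g(0)\le\tE\psi(Y,T),\qquad \int\tE T^d\le C\Lambda^CN.
\end{equation}

\emph{Step 3: the size of $Y$.} Let $W_{k,j}$ be the norm of
$(|Z_{k,j}|-b2^{-k\alpha_j/2})_+$ in $L^{p_j}(\Delta(r))$. By~\eqref{thr},
$\E W_{k,j}^{p_j}\le C$. The Sobolev inequality
\begin{equation}\label{sob}
\|h\|_{p_j}^2\le C\int|\hat h(\lambda)|^2\|\lambda\|^{d-\alpha_j}d\lambda\le C\|h\|_{\eta_j}^2
\end{equation}
shows that $W_{k,j}$ is $C$-Lipschitz in the Cameron--Martin directions. By Gaussian
concentration and~\eqref{subg}, $\tE W_{k,j}^{p_j}\le CN^{d/\alpha_j}$. Together
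with~\eqref{vol}, this yields
\begin{equation}\label{Y}
\int\tE|Y_j|^{p_j}\le C\sum_{k=k_0}^{k_1}
\Bigl(b^{p_j}2^{-kd}\int\tP(\tau=k)+\tE W_{k,j}^{p_j}\Bigr)\le C\Lambda^CN^{d/\alpha_j}.
\end{equation}

\emph{Step 4: conclusion.} At each point define $\rho$ by
\[
\rho^{-d}=r^{-d}+T^d/N+\sum_j(Y_j^2/N)^{d/\alpha_j}.
\]
The triple $(Y,T,\rho)$ is admissible, so $\psi(Y,T)\le\Psi_r(N)\rho^{-d}$.
By~\eqref{T} and~\eqref{Y}, $\int\tE\rho^{-d}\le C\Lambda^C$. With Step~1, this gives
$\tE K_r\le C\Lambda^C\Psi_r(N)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $r$ be large and $1\le N\le r^d$, with $N\ge\log r$ if $\omega\ge d$. Write
$\Psi=\Psi_r(N)$. We prove that
\begin{equation}\label{low}
\PP(K_r>c\Psi)\ge e^{-CN}.
\end{equation}
The theorem follows by applying this with $N/(2C)$ in place of $N$ and using
Lemma~\ref{props}(ii).

Regard $K_r$ as a function of the field. It is enough to find a shift $h^\flat$ and a
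random variable $L\ge0$ with $\E L=1$ such that
\begin{equation}\label{goal}
\|h^\flat\|_\eta^2+\log\E L^4\le CN,\qquad \mu:=\E[LK_r(\eta+h^\flat)]\ge c\Psi.
\end{equation}
Indeed, let $F=K_r\one_{K_r>\mu/2}$. H\"older's inequality and the Cameron--Martin
formula give
\[
\mu/2\le\E[LF(\eta+h^\flat)]\le e^{CN}\|F(\eta)\|_{3/2}
\le e^{CN}\|K_r\|_2\,\PP(K_r>\mu/2)^{1/6}.
\]
If $\omega<d$, then $\|K_r\|_2\le C\Psi$ by Lemmas~\ref{entropy} and~\ref{props}.
Otherwise $\|K_r\|_2\le Cr^d\le e^{CN}$. In both cases~\eqref{low} follows.

Let $C_1$ be a large constant, to be fixed last.

\emph{Case 1: $\Psi\le C_1\sqrt{Nr^d}$.} Choose $v\ne0$ with $C_v\ne0$, and
$p>w(v)/2$. Apply Lemma~\ref{tilt} with $h=0$, a large constant $\ell$,
$n\asymp r^d$ and $\varepsilon=\sqrt{N/r^d}$. This gives $\mu\ge c\sqrt{Nr^d}$, and
hence~\eqref{goal}.

From now on $\Psi>C_1\sqrt{Nr^d}$. Take an admissible triple with
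$\rho^d\psi(y,t)\ge\Psi/2$ and $t=N^{1/d}/\rho$. By~\eqref{crude},
\[
C_1t^{d/2}/2\le\psi(y,t)\le C(1+t^{d/2}).
\]
So, by increasing $C_1$, we can make $t$ as small as we wish. Then
$C_1\le\Psi\le C\rho^d$, so $\rho$ is large. The constants below do not depend on
$C_1$.

Each shift $h$ below is supported in $\Delta(\rho)$ and has derivatives of order $d$
bounded by $C\rho^{-d}$. By~\eqref{flat}, $\|h^\flat-h\|_1\le C$. Replacing $h^\flat$
by $h$ therefore changes $\mu$ by $O(1)$, which is negligible for large $C_1$. Let
$\delta$ be as in Lemma~\ref{path}.

\emph{Case 2: $\|y\|\ge\delta$.} Admissibility gives $\rho^{\alpha_0}\le CN$. If
$N\le r^{\alpha_0/2}$, then $\Psi\le Cr^{d/2}$, which is impossible for large $C_1$.
So we may use Assumption~\ref{A2}. Since $\psi(y,t)>0$, we have
$g(y)\ge g(0)-Ct^{\alpha_0/2}$. As $g$ is Lipschitz and $t$ is small, the distance
from $y$ to $E^*$ is at least some $c>0$. In particular $E^*\ne\R^m$.

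Let $\alpha^*$ be the smallest exponent of a coordinate outside $E^*$. Then
$|y_j|\ge c$ for some $j$ with $\alpha_j\ge\alpha^*$, so $\rho^{\alpha^*}\le CN$. By
the definition of $E^*$ there is a fixed $y^*\in E(\alpha^*)$ with $g(y^*)>g(0)$. Take
$L=1$ and $h(x)=y^*\phi(x/\rho)$, where $\phi$ is smooth, supported in $\Delta$, and
equal to $1$ on all but a small fraction of $\Delta$. Then $\mu\ge c\rho^d\ge c\Psi$,
and $\|h^\flat\|_\eta^2\le C\rho^{\alpha^*}\le CN$ by~\eqref{flat}.

\emph{Case 3: $\|y\|<\delta$.} Let $\gamma$ be the path of Lemma~\ref{path}, and let
$S=\max_us(\gamma(u),t)$ be attained at $u_*$. Along the path, $g-g(0)\ge-S$. Fix a
smooth $\phi:\R^d\to[0,1]$, supported in $\Delta$ and equal to $1$ on a cube $Q_0$.
Put $h_u(x)=\gamma(u\phi(x/\rho))$. By~\eqref{flat},
\[
\|h_u^\flat\|_\eta^2\le C\sum_jy_j^2\rho^{\alpha_j}\le CN.
\]
Let $C_2=2(1+|\Delta|/|Q_0|)$. If $\psi(y,t)\ge C_2S$, take $h=h_1$ and $L=1$. Then
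\[
\int\bigl(g(h)-g(0)\bigr)dx\ge\rho^d\bigl(|Q_0|(\psi(y,t)-S)-|\Delta|S\bigr)\ge|Q_0|\Psi/4.
\]

Otherwise $S\ge\psi(y,t)/C_2\ge2t^{d/2}$ for large $C_1$. Then some $v$ with
$0<w(v)<d$ satisfies $|\partial^vg(\gamma(u_*))|\,t^{w(v)/2}\ge cS$. Take
$h=h_{u_*}$. For a large constant $\kappa$, divide $\rho Q_0$ into equal cubes of side
$\ell\in[1/(2\kappa t),1/(\kappa t)]$. There are at most $C\kappa^dN$ of them.
Lemma~\ref{tilt} with $\varepsilon=1$ and $p=d$ gives
\[
\E[LK_r(\eta+h)]\ge\rho^d\bigl(c\kappa^{\alpha_0/2}S-C(\kappa t)^d-|\Delta|S\bigr).
\]
Fix $\kappa$ with $c\kappa^{\alpha_0/2}\ge|\Delta|+2$. Then fix $C_1$ so large that
$\ell\ge1$ and $C(\kappa t)^d\le t^{d/2}\le S$. The right-hand side is at least
$\rho^dS\ge\Psi/(2C_2)$. This proves~\eqref{goal} in all cases.
\end{proof}

\begin{theorem}\label{expo}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $0<\theta<\min(\omega,d)/2$.
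There is a unique $\beta(\theta)\in(0,d)$ with
$\Psi_r(r^{\beta(\theta)})=r^{d-\theta+o(1)}$, and
\[
\PP(K_r>r^{d-\theta})=\exp\bigl(-r^{\beta(\theta)+o(1)}\bigr),\qquad r\to\infty.
\]
The function $\beta$ is continuous, strictly decreasing and piecewise linear, with
finitely many pieces.
\end{theorem}

\begin{proof}
Fix a box containing $y^*$, if it is defined, and the ball $\|y\|\le\delta$.
Restricting $y$ to this box changes $\Psi_r(N)$, $1\le N\le r^d$, by at most a
constant factor. Indeed, in Case~1 above one can take $y=0$, in Case~2 the triple
$(y^*,0,c\rho)$, and in Case~3 the given triple. The restricted supremum is a
definable function of $(r,N)$.

By (O1), $\Psi_r(r^\beta)\asymp r^{\sigma(\beta)}$ for each $\beta\in[0,d]$. The
functions $\beta\mapsto\log\Psi_r(r^\beta)/\log r$ are non-decreasing, and uniformly
Lipschitz by Lemma~\ref{props}(ii). So they converge to $\sigma$ uniformly. Apply (O3)
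to the graph of the restricted supremum. The graph of $\sigma$ is the section of the
limit set on which the first coordinate equals $1$. Hence $\sigma$ is piecewise
linear.

By Lemma~\ref{props}(i), $\sigma(0)=d-\min(\omega,d)/2$ and $\sigma(d)=d$. By
Lemma~\ref{props}(ii),
\[
\sigma\bigl((1-\varepsilon)\beta+\varepsilon d\bigr)\ge(1-\varepsilon)\sigma(\beta)+\varepsilon d,
\qquad0<\varepsilon<1.
\]
So $\sigma$ increases strictly as long as it is less than $d$, and
$\beta(\theta)=\sigma^{-1}(d-\theta)$ has the stated properties. It remains to apply
Theorem~\ref{main} with $N=r^{\beta(\theta)\pm\varepsilon}$.
\end{proof}

Theorem~\ref{main} does not distinguish between different deviations of order $r^d$.
In this range exact constants can be found. Let $\alpha<d$ be one of the exponents and
let $J=\{j:\alpha_j=\alpha\}$. For $z\in\R^J$ put
\[
\bar g(z)=\sup\{g(y):y\in E(\alpha),\ y_j=z_j\text{ for }j\in J\}.
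\]
Thus the components with longer memory are optimised freely, and those with shorter
memory are not shifted. Let $\mathcal B$ be the class of real functions in
$L^2(\R^d)$ with compactly supported Fourier transform. It is dense in $L^1(\Delta)$.

\begin{theorem}\label{ldp}
Let Assumption~\ref{A1} hold, and let $f_j(\lambda)\sim c_j\|\lambda\|^{\alpha-d}$ as
$\lambda\to0$ for $j\in J$. Then, for every $a>0$,
\[
\lim_{r\to\infty}\frac{q_r(ar^\alpha)}{r^d}=U(a):=
\sup\Bigl\{\int_\Delta\bigl(\bar g(\phi(x))-g(0)\bigr)dx:
\phi\in\mathcal B^J,\ \mathcal E(\phi)\le a\Bigr\},
\]
where $\mathcal E(\phi)=\sum_{j\in J}(2c_j)^{-1}\int|\hat\phi_j|^2\|\lambda\|^{d-\alpha}d\lambda$.
In particular,
\[
-\log\PP(K_r>u|\Delta(r)|)\asymp r^\alpha\qquad\text{if}\quad
\bar g(0)<g(0)+u<\sup\nolimits_{E(\alpha)}g.
\]
If $g(0)+u>\sup_{\R^m}g$, this probability is at most $e^{-cr^d}$ for large $r$. The
constants here depend on $u$.
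\end{theorem}

\begin{proof}
The function $\bar g$ is Lipschitz. Scaling $\phi$ and using~\eqref{sob} gives
$|U(a)-U(a')|\le C|\sqrt a-\sqrt{a'}|$. Also $U(0)=|\Delta|(\bar g(0)-g(0))$ and
$U(\infty)=|\Delta|(\sup_{E(\alpha)}g-g(0))$. So the second claim follows from the
first.

Given $\delta>0$, fix $k$ with $\|g_k-g\|_\infty\le\delta$ and
$\E\|Z_k(0)\|\le\delta$. By~\eqref{budget}, conditioning on any event of probability
at least $e^{-N-1}$, $N\ge1$, gives
\begin{equation}\label{coarse}
\tE K_r\le\tE\int_{\Delta(r)}\bigl(g(Z_k)-g(0)\bigr)dx+\delta|\Delta(r)|+C_k\sqrt{Nr^d}.
\end{equation}
For small $\delta$ this implies the last claim.

Now let $N=ar^\alpha$ and $u<q_r(N)$. The set of functions $z$ with
$\int_{\Delta(r)}\|z\|\,dx\le2\delta|\Delta(r)|$ contains $Z_k$ with probability at
least $1/2$. By the Gaussian isoperimetric inequality (see Ledoux 1996), outside an
event of probability at most $e^{-N}/2$ we have $Z_k=z+h$, with such a $z$ and
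$\|h\|_\eta^2\le2N$. Remove this event from $\{K_r>u\}$ and apply~\eqref{coarse}. We
obtain
\[
q_r(N)\le\sup_{\|h\|_\eta^2\le2N}\int_{\Delta(r)}\bigl(g(h)-g(0)\bigr)dx+C\delta r^d+o(r^d).
\]

The part of $h_j$ with frequencies in a set $B$ has squared supremum norm at most
$2N\int_Bf_j$, and squared $L^2$ norm at most $CN\sup_Bf_j$. If $\alpha_j>\alpha$,
splitting at $\|\lambda\|=1/r$ gives $\int_{\Delta(r)}|h_j|=o(r^d)$. If $j\in J$, the
frequencies outside $1/R\le r\|\lambda\|\le R$ contribute at most
$C(R^{-\alpha/2}+R^{(\alpha-d)/2})r^d$ in $L^1(\Delta(r))$. What remains of
$(h_j)_{j\in J}$ is $\phi(x/r)$, with $\phi\in\mathcal B^J$ and
$\mathcal E(\phi)\le a+o(1)$. Since
\[
g(h)\le\bar g\bigl((h_j)_{j\in J}\bigr)+C\sum_{\alpha_j>\alpha}|h_j|,
\]
letting $r\to\infty$, $R\to\infty$ and $\delta\to0$ gives
$\limsup q_r(N)/r^d\le U(a)$.

Conversely, let $\mathcal E(\phi)<a$. Choose simple functions $\phi_j$, for
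$\alpha_j<\alpha$, that attain $\bar g(\phi(x))$ up to $\delta$ on $\Delta$, and
approximate them in $L^1(\Delta)$ by elements of $\mathcal B$. Put $\phi_j=0$ for
$\alpha_j>\alpha$, and $h_j(x)=\phi_j(x/r)$ for all $j$. The added components cost
$O(r^{\alpha_j})=o(r^\alpha)$, so $\|h\|_\eta^2=(2\mathcal E(\phi)+o(1))r^\alpha$. Let
\[
u=\E K_r(\eta+h)-\delta r^d\ge r^d\Bigl(\int_\Delta\bigl(\bar g(\phi)-g(0)\bigr)dx-C\delta\Bigr).
\]
As $|K_r|\le Cr^d$, we have $\PP(K_r(\eta+h)>u)\ge c\delta$. For every $p>1$, the
Cameron--Martin formula and H\"older's inequality give
\[
\PP(K_r>u)\ge(c\delta)^{p/(p-1)}e^{-p\|h\|_\eta^2/2}.
\]
For $p$ close to $1$ and large $r$ this exceeds $e^{-N}$. By the continuity of $U$,
$\liminf q_r(N)/r^d\ge U(a)$.
\end{proof}

\section{Examples and applications}\label{s5}

We first consider the non-central limit laws themselves. Let $P\ne0$ be a polynomial
all of whose monomials have the same weight $\omega\in(0,d)$. Let $X_j$ be independent
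generalised Gaussian fields with spectral densities $c_j\|\lambda\|^{\alpha_j-d}$. We
normalise them so that the unit ball has spectral mass one; other constants can be
absorbed into $P$. Let $X^R$ be the part of $X$ with frequencies $\|\lambda\|\le R$.
The limit of integrated Wick polynomials
\[
X_P=\lim_{R\to\infty}\int_\Delta{:}P(X^R(x)){:}\,dx
\]
exists in $L^2$ and is a sum of multiple Wiener--It\^o integrals (see Dobrushin 1979).
These laws include the Hermite and Rosenblatt-type laws, and the limits found by
Olenko and Omari (2018, 2020).

\begin{theorem}\label{limit}
For every such $P$ there is $\chi>0$ with $\Psi_P(N)\asymp N^\chi$ as $N\to\infty$.
For all large $u$,
\[
c\,u^{1/\chi}(\log u)^{-C}\le-\log\PP(X_P>u)\le C\,u^{1/\chi}.
\]
\end{theorem}

\begin{proof}
The exponent exists by (O1), and the choice $z=0$ in~\eqref{psiP} shows that
$\chi\ge\omega/(2d)$. Take $f_j=c_j\|\lambda\|^{\alpha_j-d}\one_{\|\lambda\|\le1}$.
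A suitable linear combination $G$ of derivatives of $e^{-\|z\|^2/2}$ is bounded and
has $g(y)=P(y)e^{-\|y\|^2/4}$. Its leading polynomial is $P$.

In~\eqref{tay} with $y=0$ and $z=Z_k(x)$, the terms of weight $\omega$ add up to
${:}P(Z_k(x)){:}$. The other terms are $O(2^{-k\omega'/2})$ in $L^2$, for some
$\omega'>\omega$. Choose $2^k\asymp r^{1-\varepsilon}$, where $\varepsilon>0$ and
$(1-\varepsilon)\omega'>\omega$. By Lemma~\ref{entropy}(ii),
\[
\Bigl\|K_r-\int_{\Delta(r)}{:}P(Z_k(x)){:}\,dx\Bigr\|_2=o(r^{d-\omega/2}).
\]
By scaling, the integral has the law of $r^{d-\omega/2}\int_\Delta{:}P(X^R){:}\,dx$
with $R=r2^{-k}\to\infty$. So $r^{\omega/2-d}K_r$ converges in law to $X_P$.

Fix $N\ge N_0$ and let $r\to\infty$. Eventually $N\le r^{\alpha_0/2}$, so both bounds
of Theorem~\ref{main} apply. By Lemma~\ref{props}(iii),
\[
\PP\bigl(X_P>CN^\chi(\log N)^C\bigr)\le e^{-N}\le\PP(X_P\ge cN^\chi),
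\]
with constants independent of $N$. This is the claim.
\end{proof}

\begin{remark}
Let $\omega<d$ and let $P$ be the leading polynomial of $G$. By
Lemma~\ref{props}(iii), for $N_0\le N\le r^c$ the quantiles of $K_r$ and of
$r^{d-\omega/2}X_P$ agree up to constants and powers of $\log N$. In this sense the
reduction principle extends to an initial polynomial range of deviations.
\end{remark}

\begin{example}
For $P(y)=y_1^k$ we get the classical value $\chi=k/2$. For $P(y)=-y_1^{2k}$ we get
$\chi=k\alpha_1/d$. So the lower tail of a Hermite-type law of order $2k$ is
$\exp(-u^{d/(k\alpha_1)+o(1)})$.
\end{example}

\begin{example}
Let $P(y)=-y_1^2y_2^2$, with $\alpha_1\le\alpha_2$ and $2\alpha_1+2\alpha_2<d$. Put
$T_j=N^{\alpha_j/(2d)}$. The bracket in~\eqref{psiP} equals
\[
(z_1^2+2|z_1|T_1+2T_1^2)(z_2^2+2|z_2|T_2+2T_2^2)-2z_1^2z_2^2.
\]
Since $2|z|T\le z^2/4+4T^2$, it is at most $CNT_2^2$. This order is attained at
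$z=(\sqrt N,0)$. Hence
\[
\PP(X_P>u)=\exp\bigl(-u^{d/(d+\alpha_2)+o(1)}\bigr).
\]
A shift alone gains nothing, because $P\le0$. The choice $z=0$ gains only
$N^{(\alpha_1+\alpha_2)/d}$. The optimal order is reached by shifting one component
and damping the other.

The exponent is not determined by the signs of the coefficients. Take
$\alpha_1=\alpha_2=\alpha<d/4$ and $P(y)=ay_1^2y_2^2-y_1^4-y_2^4$. Then $\chi=2$ for
$a>2$, and $\chi=2\alpha/d$ for $a<2$. For $a=2$, a rotation reduces $P$ to
$-4y_1^2y_2^2$, so $\chi=1+\alpha/d$.
\end{example}

We now turn to the Fisher--Snedecor field and its sojourn measure above a level $a>0$:
\[
F_{n,m-n}(x)=\frac{(\eta_1^2(x)+\dots+\eta_n^2(x))/n}{(\eta_{n+1}^2(x)+\dots+\eta_m^2(x))/(m-n)},
\qquad M_r=|\{x\in\Delta(r):F_{n,m-n}(x)>a\}|.
\]

\begin{theorem}\label{fs}
Let Assumption~\ref{A1} hold. Put $\alpha_+=\min_{j\le n}\alpha_j$,
$\alpha_-=\min_{j>n}\alpha_j$ and $\theta_0=\min(\alpha_0,d/2)$. Then, for
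$0<\theta<\theta_0$,
\[
\PP\bigl(\pm(M_r-\E M_r)>r^{d-\theta}\bigr)=\exp\bigl(-r^{\beta_\pm(\theta)+o(1)}\bigr),
\qquad\beta_\pm(\theta)=\min\Bigl\{\alpha_\pm-\theta,\ d\Bigl(1-\frac\theta{\theta_0}\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{proof}
Exchanging the numerator and the denominator exchanges the tails, so we treat the
upper one. Write $y=(y',y'')\in\R^n\times\R^{m-n}$. By the monotonicity of non-central
$\chi^2$ laws, $g$ is a strictly increasing function of $\|y'\|$ and a strictly
decreasing function of $\|y''\|$. Hence $E^*$ involves only coordinates of $y''$, and
Assumption~\ref{A2} holds.

The function $g$ is even in each variable. Also, $\partial_j^2g(0)$ is positive for
$j\le n$ and negative for $j>n$ (Leonenko and Olenko 2014). Therefore
$\omega=2\alpha_0$ and
\[
g(y)-g(0)\le C\min(\|y'\|^2,1)-c\min(\|y''\|^2,1),\qquad
|\partial_jg(y)|\le C\min(|y_j|,1).
\]
Apply Young's inequality to the terms of $s$ with $|v|=1$. The other terms are at most
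$Ct^{\theta_0}$ for $t\le1$. This gives
\[
\psi(y,t)\le C\min(\|y'\|^2,1)+Ct^{\theta_0},\qquad t\le1.
\]
Triples with $t>1$ or $\rho<1$ contribute at most $C\sqrt{Nr^d}$ by~\eqref{crude}.
Thus, for $1\le N\le r^d$,
\[
\Psi_r(N)\le C\min(Nr^{d-\alpha_+},r^d)+Cr^{d-\theta_0}N^{\theta_0/d}.
\]
Both terms are attained, up to constants, with $\rho=r$. For the first, take $t=0$ and
shift a numerator component with exponent $\alpha_+$ by
$\min(1,\sqrt{Nr^{-\alpha_+}})$. For the second, take $y=0$ and $t=N^{1/d}/r$. Now
apply Theorem~\ref{expo}.
\end{proof}

\begin{example}
Olenko and Omari (2018) simulated $F_{1,2}$ in the plane, with Cauchy components and
$(\alpha_1,\alpha_2,\alpha_3)=(0.65,0.8,0.9)$. Only $\eta_1$ enters the limit law.
Theorem~\ref{fs} gives, for $0<\theta<0.65$,
\[
\beta_+(\theta)=0.65-\theta,\qquad\beta_-(\theta)=\min\{0.8-\theta,\ 2-40\theta/13\}.
\]
The limit law predicts $\beta_+$ correctly. For the lower tail it predicts
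$2-40\theta/13$, which is correct only for $\theta\ge26/45$. For smaller $\theta$ the
exponent is determined by the non-dominant component $\eta_2$. At $\theta=0.3$, for
instance, the probability is $\exp(-r^{1/2+o(1)})$, whereas the limit law suggests
$\exp(-r^{14/13+o(1)})$. So a significance level computed from the reduced model can
be far too small.
\end{example}

\section{Conclusions}\label{s6}

The weak limit of a long-range dependent functional depends on its leading Hermite
terms. We have shown that its tails depend on the function $g$ and its derivatives
through the optimisation problem $\Psi_r(N)$. Components and Hermite terms that
disappear in the limit can decide this problem.

Several questions remain. We do not know when the logarithmic factor in
Theorem~\ref{main} can be removed, and we have exact constants only at the order of
the volume. Without Assumption~\ref{A2}, the lower bound is proved only for
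$N\le r^{\alpha_0/2}$, and interfaces between tied maxima may matter beyond this
range. Unbounded slowly varying factors, cross-correlated components and cyclic long
memory are not covered.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Adamczak R, Wolff P (2015) Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probab Theory Relat Fields 162:531--586

Adler RJ, Taylor JE (2007) Random Fields and Geometry. Springer, New York

Albin JMP (1998) A note on Rosenblatt distributions. Statist Probab Lett 40:83--91

Alessandrini D (2013) Logarithmic limit sets of real semi-algebraic sets. Adv Geom 13:155--190

Arcones MA (1994) Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann Probab 22:2242--2274

Barashkov N, Gubinelli M (2020) A variational method for $\Phi^4_3$. Duke Math J 169:3339--3415

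Bolthausen E, Deuschel JD (1993) Critical large deviations for Gaussian fields in the phase transition regime, I. Ann Probab 21:1876--1920

Breuer P, Major P (1983) Central limit theorems for non-linear functionals of Gaussian fields. J Multivariate Anal 13:425--441

Carlen EA, Cordero-Erausquin D (2009) Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. Geom Funct Anal 19:373--405

Chatterjee S, Dembo A (2016) Nonlinear large deviations. Adv Math 299:396--450

Chen WK, Dafnis N, Paouris G (2015) Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv Math 280:643--689

Dobrushin RL (1979) Gaussian and their subordinated self-similar random generalized fields. Ann Probab 7:1--28

Dobrushin RL, Major P (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. Z Wahrsch Verw Gebiete 50:27--52

Donsker MD, Varadhan SRS (1985) Large deviations for stationary Gaussian processes. Comm Math Phys 97:187--210

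van den Dries L (1998) Tame Topology and O-minimal Structures. Cambridge University Press

Klein A, Landau LJ, Shucker DS (1982) Decoupling inequalities for stationary Gaussian processes. Ann Probab 10:702--708

Lata{\l}a R (2006) Estimates of moments and tails of Gaussian chaoses. Ann Probab 34:2315--2331

Ledoux M (1996) Isoperimetry and Gaussian analysis. Lecture Notes in Math 1648, Springer, pp 165--294

Leonenko N, Olenko A (2014) Sojourn measures of Student and Fisher--Snedecor random fields. Bernoulli 20:1454--1483

Major P (2019) Non-central limit theorem for non-linear functionals of vector valued Gaussian stationary random fields. arXiv:1901.04086

Miller C (1994) Expansions of the real field with power functions. Ann Pure Appl Logic 68:79--94

Nagoji H (2023) Normalizability of the Gibbs measures associated with multivariate version of $P(\Phi)_2$ model. Preprint

Nelson E (1966) A quartic interaction in two dimensions. In: Mathematical Theory of Elementary Particles, MIT Press, pp 69--73

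Olenko A, Omari D (2018) Reduction principle for functionals of vector random fields. arXiv:1803.11271

Olenko A, Omari D (2020) Reduction principle for functionals of strong-weak dependent vector random fields. arXiv:2005.00188

Pila J, Wilkie AJ (2006) The rational points of a definable set. Duke Math J 133:591--616

Schulte M, Th\"ale C (2016) Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem. J Funct Anal 270:2223--2248

Taqqu MS (1975) Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z Wahrsch Verw Gebiete 31:287--302

Taqqu MS (1979) Convergence of integrated processes of arbitrary Hermite rank. Z Wahrsch Verw Gebiete 50:53--83

Veillette MS, Taqqu MS (2013) Properties and numerical evaluation of the Rosenblatt distribution. Bernoulli 19:982--1005

Worsley KJ (1994) Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields. Adv Appl Probab 26:13--42

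\endgroup
\end{document}
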